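# Linear Convergence and Optimality of the Subgradient Method for Composite Optimization Under the Residual Polyak-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the proximal map is needed to minimize a composite function satisfying the Polyak-Łojasiewicz (PL) inequality defined by the proximal residual (RPL). It is not: RPL holds if and only if the subgradient method with small constant step sizes converges uniformly at a linear rate, and if and only if PL holds together with a quadratic upper bound. We then determine the cost of dropping the proximal map. For condition number $\kappa$, the optimal number of subgradient evaluations is $\Theta(\kappa^3\log(1/\varepsilon))$ for nonconvex problems and $\Theta(\kappa^2\log(1/\varepsilon))$ for convex problems. The subgradient method attains both bounds, and the lower bounds hold for all randomized methods.

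## 1 Introduction

We are concerned with problems of the form
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),$$
where $f$ is $L$-smooth, $h$ is closed, proper and convex, and the minimum $F_*$ is attained on a set $X_*\neq\emptyset$. A function $g$ is *$\rho$-weakly convex* if $g+\frac\rho2\|\cdot\|^2$ is convex. For $0\le\rho\le L$, let $\mathcal F_{-\rho,L}$ be the class of $L$-smooth, $\rho$-weakly convex functions, and let $\mathcal F_{0,\infty}$ be the class of closed proper convex functions. The convex composite case is $\rho=0$, and the general nonconvex case is $\rho=L$.

The standard solver is the proximal gradient method (PGM), $x_{i+1}=x_i-\gamma\mathcal G_\gamma(x_i)$, built on the residual
$$\mathcal G_\gamma(x):=\tfrac1\gamma\big(x-\mathrm{prox}_{\gamma h}(x-\gamma\nabla f(x))\big).$$
When the proximal map is unavailable, one can use Algorithm 1.

> **Algorithm 1** Subgradient method
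>
> **Require:** $x_1\in\mathbb R^d$, $\alpha>0$.
>
> **for** $i=1,2,\dots$ **do** choose any $v_i\in\nabla f(x_i)+\partial h(x_i)$ and set $x_{i+1}=x_i-\alpha v_i$.

Kong, Jiang and He [1] obtained explicit linear rates for the PGM under two extensions of Polyak's inequality [2]. The PL inequality bounds $F-F_*$ by subgradients. The RPL inequality, used earlier in [3, 4], bounds it by $\mathcal G_\gamma$. They observed that RPL implies PL, left the converse unresolved, and reported finding no practical nonconvex problem satisfying RPL. Cortild and Ketels [5] have since found the exact rate of the PGM under PL for $\gamma\le1/L$. For $h=0$, Yue et al. [6] showed that gradient descent has optimal order among deterministic methods.

Without the proximal map, rates are usually sublinear, even for strongly convex functions [7]. For Lipschitz weakly convex functions, Davis and Drusvyatskiy [8] showed that $O(\varepsilon^{-4})$ subgradient steps find a nearly stationary point. Matching lower bounds are due to Li and Pan [9] and Liu [10]. For convex functions with quadratic upper and lower growth, Goujaud et al. [11] obtained linear rates from subgradients alone.

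Since PL already suffices for the PGM, it is natural to ask what RPL adds. Our answer is that RPL is exactly the condition under which Algorithm 1 converges uniformly at a linear rate (Theorems 1 and 2). Our main result is that, for $\gamma\in(0,2/L)$ and RPL constant $\mu$ with $\gamma\mu$ small, reducing the gap by a factor $\varepsilon$ without the proximal map takes
$$\Theta\Big(\frac1{(\gamma\mu)^2}\Big(1+\frac\rho\mu\Big)\log\frac1\varepsilon\Big)\tag{1}$$
queries, with absolute constants (Proposition 1 and Theorem 3). Table 1 shows the case $\gamma=1/L$.

**Table 1** Dimension-free complexity under RPL, with $\gamma=1/L$ and $\kappa=L/\mu$.

| Function class | With the proximal map (existing) | Without it (this paper) |
|---|---|---|
| $f\in\mathcal F_{-L,L}$, $h\in\mathcal F_{0,\infty}$ | $O(\kappa\log\frac1\varepsilon)$ [1] | $\Theta(\kappa^3\log\frac1\varepsilon)$ |
| $f\in\mathcal F_{0,L}$, $h\in\mathcal F_{0,\infty}$ | $O(\sqrt\kappa\log\frac1\varepsilon)$ [12] | $\Theta(\kappa^2\log\frac1\varepsilon)$ |

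Sect. 2 collects definitions and tools. Sect. 3 proves the upper bound and the characterization of RPL, and Sect. 4 proves the lower bound. Sect. 5 treats examples, and Sect. 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $d(x,X)$ for the distance to a set, and $\partial F=\nabla f+\partial h$. For locally Lipschitz functions, $\partial$ is the Clarke subdifferential. In all proofs we normalize $F_*=0$.

## 2 Preliminaries

The following condition covers the convex and nonconvex cases together.

**Condition 1.** $f\in\mathcal F_{-\rho,L}$ with $L>0$ and $0\le\rho\le L$, and $h\in\mathcal F_{0,\infty}$.

Under Condition 1, all $v\in\partial F(x)$ and $u\in\partial F(y)$ satisfy
$$F(y)\ge F(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad \langle v-u,x-y\rangle\ge-\rho\|x-y\|^2.\tag{2}$$
The PL inequality, the RPL inequality and upper quadratic growth (UQG) require, respectively, that for a positive constant and all $x\in\mathbb R^d$,
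$$d(0,\partial F(x))^2\ge2\sigma(F(x)-F_*),\tag{PL}$$
$$\|\mathcal G_\gamma(x)\|^2\ge2\mu(F(x)-F_*),\tag{RPL}$$
$$F(x)-F_*\le\tfrac Q2\,d(x,X_*)^2.\tag{UQG}$$
Each of the last two forces $h$ to be finite. We use two known facts.

**Fact 1** [13, Theorem 3.5]. $\|\mathcal G_\gamma(x)\|\le d(0,\partial F(x))$ for all $x$.

**Fact 2** [14, Sect. 2.3]. For locally Lipschitz functions, $\partial(g_1+g_2)\subseteq\partial g_1+\partial g_2$. The subdifferential of a finite maximum lies in the convex hull of those of the active functions. If $\phi:\mathbb R\to\mathbb R$ is $C^1$, then $\partial(\phi\circ g)(x)\subseteq\phi'(g(x))\partial g(x)$. If $A$ is linear, then $\partial(g\circ A)(x)\subseteq A^\top\partial g(Ax)$.

**Lemma 1.** *The map $\mathcal G_\gamma$ is $\ell$-Lipschitz, where $\ell:=\sqrt{\gamma^{-2}+L^2}$.*

*Proof.* Let $\Delta=x-y$ and $\Delta'=\gamma(\nabla f(x)-\nabla f(y))$. Since $2\,\mathrm{prox}_{\gamma h}-I$ is nonexpansive,
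$$\gamma\|\mathcal G_\gamma(x)-\mathcal G_\gamma(y)\|\le\tfrac12\|\Delta+\Delta'\|+\tfrac12\|\Delta-\Delta'\|\le\sqrt{\|\Delta\|^2+\|\Delta'\|^2}\le\gamma\ell\|\Delta\|.\qquad\square$$

**Lemma 2.** *Suppose that Condition 1 and (PL) hold, and let $\gamma>0$.*

1. *If $\sqrt{2(F-F_*)}$ is $M$-Lipschitz on $\mathbb R^d$, then (RPL) holds with $\mu^{-1/2}=(1+\gamma L)\sigma^{-1/2}+\gamma M$.*
2. *If (UQG) holds, then (RPL) holds with $\mu=\sigma^2/\big(Q(1+\gamma L+\gamma\sigma)^2\big)$.*

*Proof.* 1. Put $G=\mathcal G_\gamma(x)$ and $x^+=x-\gamma G$. Then $G+\nabla f(x^+)-\nabla f(x)\in\partial F(x^+)$, so (PL) gives
$$\sqrt{2F(x^+)}\le(1+\gamma L)\sigma^{-1/2}\|G\|.\tag{3}$$
The claim follows because $\|x-x^+\|=\gamma\|G\|$.

2. We recall why PL implies quadratic growth (see [15]). For $0<c<\sqrt\sigma$, let $y$ minimize $\sqrt{2F}+c\|\cdot-x^+\|$. If $F(y)>0$, then $d(0,\partial F(y))\le c\sqrt{2F(y)}$, contradicting (PL). Hence $y\in X_*$, and $c\,d(x^+,X_*)\le\sqrt{2F(x^+)}$. Letting $c\uparrow\sqrt\sigma$ and using (3), we get $d(x,X_*)\le(\gamma+(1+\gamma L)/\sigma)\|G\|$. Now apply (UQG). $\square$

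## 3 Linear Convergence under the RPL Inequality

### 3.1 Convergence Rate

The RPL inequality persists when $\mu$ is decreased, so we may assume $\mu\le\ell$. Set
$$\lambda:=\frac1{2\rho+\mu},\qquad\bar\alpha:=\frac{\lambda\mu^2}{20\ell^2}.$$
Following [8], we measure progress by the Moreau envelope. The new ingredient is inequality (7) below, which takes the place of a Lipschitz bound on $F$.

**Theorem 1.** *Suppose that Condition 1 and (RPL) hold with $\mu\le\ell$, and run Algorithm 1 with $\alpha\in(0,\bar\alpha]$.*

1. *For $N\ge1$, $\ \min_{i\le N}F(x_i)-F_*\le2\left(1-\frac{\alpha\mu}8\right)^N(F(x_1)-F_*)$.*
2. *For $N\ge0$, $\ F(x_{N+1})-F_*\le\frac{(1+\lambda\ell)^2}{\lambda\mu}\left(1-\frac{\alpha\mu}4\right)^N(F(x_1)-F_*)$.*
3. *The iterates converge to some $x_\infty\in X_*$, and $\|x_{N+1}-x_\infty\|\le\frac8{\bar\alpha\mu}\left(1-\frac{\alpha\mu}8\right)^Nd(x_1,X_*)$ for $N\ge0$.*

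*Proof.* Let $F_\lambda(x)=\min_y\{F(y)+\frac1{2\lambda}\|y-x\|^2\}$. Fix $x$, let $p$ attain this minimum, and put $s=(x-p)/\lambda\in\partial F(p)$. Then
$$\tfrac\lambda2\|s\|^2\le F_\lambda(x)\le\min\big\{F(x),\ \tfrac1{2\lambda}d(x,X_*)^2\big\}.\tag{4}$$
By (RPL), Lemma 1 and Fact 1, every $w\in\mathbb R^d$ satisfies
$$F(p+w)\le\tfrac1{2\mu}(\|s\|+\ell\|w\|)^2.\tag{5}$$

Take $v\in\partial F(x)$ and set $\xi=\langle v,x-p\rangle$. The second inequality in (2) gives $\xi\ge\lambda(1-\rho\lambda)\|s\|^2\ge\frac\lambda2\|s\|^2$. The first, with $y=p+w$, gives
$$F(x)+\langle v,w\rangle\le\xi+\tfrac\rho2(\lambda\|s\|+\|w\|)^2+\tfrac1{2\mu}(\|s\|+\ell\|w\|)^2.\tag{6}$$
With $w=0$ we obtain
$$F(x)\le\Big(1+\rho\lambda+\frac1{\lambda\mu}\Big)\xi\le\frac{2\xi}{\lambda\mu}.$$
If $v\ne0$, take any $a>\sqrt{2\xi/\lambda}\ge\|s\|$ and put $w=av/(\ell\|v\|)$ in (6). This yields
$$\|v\|\le a\ell\Big[\Big(\frac\lambda2+\frac{\rho\lambda}\ell\Big)+\frac{\rho\lambda^2}2+\frac\rho{2\ell^2}+\frac2\mu\Big]\le\frac{a\ell}\mu\Big[\frac12+\frac1{16}+\frac12+2\Big],$$
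where we used $\mu\le\ell$, $\rho\le\ell$ and $(2\rho+\mu)^2\ge8\rho\mu$. Since $(49/16)^2<10$, letting $a\downarrow\sqrt{2\xi/\lambda}$ gives
$$\bar\alpha\|v\|^2\le\xi=\langle v,x-p\rangle.\tag{7}$$
This also holds for $v=0$. Testing the minimum that defines $F_\lambda(x-\alpha v)$ at $p$, we find
$$F_\lambda(x-\alpha v)\le F_\lambda(x)-\frac\alpha\lambda\xi+\frac{\alpha^2}{2\lambda}\|v\|^2\le F_\lambda(x)-\frac{\alpha}{2\lambda}\xi\le F_\lambda(x)-\frac{\alpha\mu}4F(x).\tag{8}$$
Write $\theta=\alpha\mu/8\le1/160$.

1. Let $\hat F=\min_{i\le N}F(x_i)$. By (4) and (8), $F_\lambda(x_{i+1})+\hat F\le(1-\theta)(F_\lambda(x_i)+\hat F)$ for $i\le N$. Iterate, and use $F_\lambda(x_1)+\hat F\le2F(x_1)$.

2. By (4) and (8), $F_\lambda(x_{N+1})\le(1-2\theta)^NF_\lambda(x_1)$. Moreover, (4) and (5) with $w=x-p$ give $F(x)\le\frac{(1+\lambda\ell)^2}{\lambda\mu}F_\lambda(x)$.

3. By (7) and (4), $\bar\alpha\|v_i\|\le\sqrt{2\lambda F_\lambda(x_i)}\le(1-\theta)^{i-1}d(x_1,X_*)$. Summing $\alpha\|v_i\|$ over $i>N$ proves convergence and the bound. The limit lies in $X_*$ by part 2. $\square$

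**Proposition 1.** *In Theorem 1, let $\gamma\in(0,2/L)$, $\alpha=\bar\alpha$ and $\varepsilon\in(0,1)$. Then $\min_{i\le N}F(x_i)-F_*\le\varepsilon(F(x_1)-F_*)$ as soon as*
$$N\ge\frac{800}{(\gamma\mu)^2}\Big(1+\frac{2\rho}\mu\Big)\log\frac2\varepsilon.$$

*Proof.* Apply part 1 with $\ell^2\le5/\gamma^2$. $\square$

### 3.2 Characterization of the RPL Inequality

Theorem 1 has a converse, which also identifies what PL lacks to imply RPL.

**Theorem 2.** *Under Condition 1, the following are equivalent.*

- *(a) (RPL) holds for some $\gamma>0$.*
- *(b) (RPL) holds for every $\gamma>0$, with $\mu$ depending on $\gamma$.*
- *(c) (PL) and (UQG) hold.*
- *(d) The function $h$ is finite, and there are $C,c,\alpha_0>0$ such that every run of Algorithm 1 with $\alpha\le\alpha_0$ converges to some $x_\infty\in X_*$, with $\|x_{N+1}-x_\infty\|\le Ce^{-c\alpha N}d(x_1,X_*)$ for all $N\ge0$.*

*Proof.* Lemma 2 gives (c)⇒(b), the implication (b)⇒(a) is trivial, and Theorem 1 gives (a)⇒(d).

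Assume (d). Taking $\alpha=\alpha_0$ and $N=0,1$ shows that $\|v\|\le B\,d(x,X_*)$ for all $x$ and $v\in\partial F(x)$, where $B=2C/\alpha_0$. Applying (2) at a nearest minimizer then gives (UQG) with $Q=2B+\rho$.

To prove (PL), fix $x_1$ and $v_1\in\partial F(x_1)$, and let $r=d(x_1,X_*)$. Choose $\tau>0$ with $Ce^{-c\tau}\le\frac12$, and run Algorithm 1 with $\alpha=\tau/N\le\alpha_0$. Then $\|v_i\|\le BCr$ for all $i$. With $r_i=\|x_i-x_1\|$, inequality (2) gives
$$r_{i+1}^2\le r_i^2+2\alpha(\|v_1\|r_i+Lr_i^2)+\alpha^2(BCr)^2\le(1+3\alpha L)r_i^2+\alpha\Big(\frac{\|v_1\|^2}L+\alpha(BCr)^2\Big).$$
Since $r_1=0$ and $d(x_{N+1},X_*)\le r/2$,
$$\frac{r^2}4\le r_{N+1}^2\le\tau e^{3L\tau}\Big(\frac{\|v_1\|^2}L+\alpha(BCr)^2\Big).$$
Letting $N\to\infty$ gives $r^2\le4\tau e^{3L\tau}\|v_1\|^2/L$. Together with (UQG), this is (PL). $\square$

**Remark 1.** By (c), whether RPL holds depends only on $F$. It does not depend on $\gamma$ or on the splitting $F=f+h$.

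**Comparison.** For convex $F$, once (UQG) is known, a linear rate can also be deduced from [11]. That analysis tracks $d(x_i,X_*)$ and uses convexity to show that negative subgradients point toward $X_*$. This can fail for nonconvex PL functions. Inequality (7) uses the proximal point $p$ in place of a minimizer.

## 4 Lower Bounds under the RPL Inequality

A *prox-free method* knows $f$ and all the constants. It starts at $x_1=0$, and after each query $x_i$ it receives $h(x_i)$ and the whole set $\partial h(x_i)$. The next query is any measurable function of a random seed and the previous answers. The output counts as a query.

We build hard problems from functions that reveal their coordinates slowly, in the spirit of the robust zero-chains of [16]. For a given $n$, put
$$\bar z_i=3-\frac i{n+1},\qquad\delta=\frac1{2n+2},\qquad Z_j=\{z\in\mathbb R^n:|z_i-\bar z_i|<\delta\text{ for all }i\ge j\}.$$
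Then
$$3>z_j>z_{j+1}>\dots>z_n>2\qquad\text{for }z\in Z_j.\tag{9}$$

**Definition 1.** A function $P:\mathbb R^n\to[0,\infty)$ is an *$(m,\omega,q)$-chain* if it has the following properties.

- (P1) $P(0)=0$, $P$ is 3-Lipschitz, and $P^2$ is $\omega$-weakly convex.
- (P2) Every $v\in\partial P(z)$ satisfies $\langle v,z\rangle\ge0$. If $P(z)>0$, then also $\|v\|\ge1/(6\sqrt m)$.
- (P3) There are $V>0$ and a set $J$ of $q$ indices such that $P\le V$ on $Z_1$ and, for each $j\in J$, the restriction of $P$ to $Z_j$ is at least $V/2$ and depends only on $z_1,\dots,z_j$.

### 4.1 Nonconvex Composite Case

We arrange $T$ nonsmooth blocks so that they must be solved in order. Adding the blocks would multiply the Lipschitz constant by $\sqrt T$, so we take a maximum. The difficulty is then to keep subgradients large when many blocks tie.

**Lemma 3.** *If $m$ and $T$ are positive even integers with $T\le m/4$, then there is an $(m,\,48T/m,\,mT/4)$-chain.*

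*Proof.* Let $n=mT$, and split $z$ into consecutive blocks $z_{[1]},\dots,z_{[T]}\in\mathbb R^m$. Let $\chi(r)=r-r^2/4$ for $0\le r\le2$, and $\chi(r)=1$ for $r\ge2$. This function is $C^1$, concave and nondecreasing. Define the following functions of $z$:
$$a_t=\|z_{[t]}\|_\infty,\qquad r_t=\frac{\|z_{[t]}\|^2}m,\qquad\psi_t=\chi(r_t),\qquad S_t=a_t+\sum_{s=t}^T\psi_s,$$
$$S=\max_{t\le T}S_t,\qquad D=d(z,[-3,3]^n),\qquad P=\max\{S+D-1,\ 3D\}.$$
Put $V=T+2$.

1. *Property (P1).* Clearly $P\ge0$ and $P(0)=0$. We have $\|\nabla\psi_t\|=2\chi'(r_t)\sqrt{r_t/m}\le2/\sqrt m$, and the $\psi_t$ involve disjoint blocks. Hence $S$ has Lipschitz constant at most $1+2\sqrt{T/m}\le2$, and $P$ is 3-Lipschitz.

The Hessian of $\psi_t$ on its block vanishes for $r_t>2$. For $r_t<2$ it equals
$$\tfrac2m\big(1-\tfrac{r_t}2\big)I-\tfrac2{m^2}z_{[t]}z_{[t]}^\top\succeq-\tfrac4mI.$$
So $S+D-1$ is $\frac4m$-weakly convex.

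Since $a_t\le3+D$, we have $S+D-1\le V+2D$. Thus $S+D-1>3V$ implies $D>V$, and then $P=3D$. Let $\phi(u)=\max\{u,0\}^2$ for $u\le3V$, continued affinely with slope $6V$. It follows that
$$P^2=\max\{\phi(S+D-1),\ 9D^2\}.$$
As $\phi$ is convex, nondecreasing and $6V$-Lipschitz, $P^2$ is weakly convex with constant $24V/m\le48T/m$.

2. *Property (P2).* Call $v$ *aligned* if $v_iz_i\ge0$ for all $i$. All subgradients of $a_t$, $\psi_t$ and $D$ at $z$ are aligned. By Fact 2, so is every $v\in\partial P(z)$, which gives $\langle v,z\rangle\ge0$.

If $D(z)>0$, then $\nabla D(z)$ is a unit vector whose coordinates are nonnegative multiples of those of $z$. Every $v\in\partial P(z)$ equals $\nabla D(z)$ plus an aligned vector. Hence $\|v\|\ge\langle v,\nabla D(z)\rangle\ge1$.

Now suppose $D(z)=0$ and $P(z)>0$. Then $S>1$, and $a_t\le3$ for all $t$. Call $t$ *active* if $S_t=S$, and let $t_0$ be the least active index. Let $\tau\ge t_0$ be the least index with $\sum_{s=t_0}^\tau\psi_s>3$, or $\tau=T$ if there is none. For $t>\tau$,
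$$S_t-S_{t_0}=a_t-a_{t_0}-\sum_{s=t_0}^{t-1}\psi_s<0.$$
So every active $t$ lies in $[t_0,\tau]$ and satisfies
$$a_t+\sum_{s=t}^\tau\psi_s=a_{t_0}+\sum_{s=t_0}^\tau\psi_s>1.\tag{10}$$
The last inequality holds because the middle expression either exceeds 3 or equals $S$.

Let $w$ agree with $z$ on blocks $t_0,\dots,\tau$ and vanish elsewhere. Since $r_s\le9$, concavity gives $r_s\le9\psi_s$. Therefore $\|w\|^2\le9m\sum_{s=t_0}^\tau\psi_s\le36m$.

For active $t$ and $u\in\partial S_t(z)$,
$$\langle u,w\rangle=a_t+\sum_{s=t}^\tau2r_s\chi'(r_s).$$
All terms are nonnegative. If $a_s<1$, then $r_s<1$ and $2r_s\chi'(r_s)=2r_s-r_s^2\ge\psi_s$. So if $a_s<1$ for all $s\in[t,\tau]$, then $\langle u,w\rangle>1$ by (10). Otherwise, let $t'$ be the first index in $[t,\tau]$ with $a_{t'}\ge1$. Since $S_t\ge S_{t'}$,
$$\langle u,w\rangle\ge a_t+\sum_{s=t}^{t'-1}\psi_s\ge a_{t'}\ge1.$$
Every $v\in\partial P(z)$ is a convex combination of such vectors $u$, plus an aligned vector from $\partial D(z)$. Hence $\langle v,w\rangle\ge1$, and $\|v\|\ge1/(6\sqrt m)$.

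3. *Property (P3).* On $Z_1$ we have $D=0$, so $P\le V$. Let $J$ consist of the first $m/2$ positions in each of the first $T/2$ blocks. Take $j\in J$ in block $t$, and take $z\in Z_j$.

By (9), each block $s\ge t$ has more than $m/2$ coordinates exceeding 2, so $\psi_s=1$. For $s>t$, this gives $S_s-S_t=a_s-a_t-(s-t)<3-2-1=0$. Thus $S=\max_{s\le t}S_s$.

Again by (9), $a_t$ is attained at a position at most $j$, and positions after $j$ do not contribute to $D$. So $P$ depends only on $z_1,\dots,z_j$ on $Z_j$. Finally, $P\ge S_t-1>T-t+2\ge V/2$. $\square$

### 4.2 Convex Composite Case

Here one block suffices. Its square is the hard function used in [11].

**Lemma 4.** *The function $P=\|\cdot\|_\infty$ on $\mathbb R^m$ is an $(m,0,m)$-chain.*

*Proof.* Property (P1) is clear. Every $v\in\partial P(z)$ has $\langle v,z\rangle=P(z)$, and $\|v\|_1=1$ if $z\neq0$. This gives (P2). Property (P3) follows from (9) with $V=3$ and $J=\{1,\dots,m\}$. $\square$

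### 4.3 Optimality of the Subgradient Method

We now join copies of a chain at decreasing scales, a device used for smooth PL functions in [6]. We hide the result by a random rotation and handle distant queries by a radial term, as in [16, 17, 18]. Both operations must preserve the PL inequality on the whole space.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0\le\rho\le L$, $\gamma\in(0,2/L)$, $0<\gamma\mu\le10^{-4}$ and $\varepsilon\in(0,1/16]$. Let $d$ be sufficiently large in terms of these parameters, and let $f=-\frac\rho2\|\cdot\|^2$. For every prox-free method there is a convex $h:\mathbb R^d\to\mathbb R$ such that $F=f+h$ satisfies (RPL) and, with probability at least $0.99$,*
$$F(x_i)-F_*>\varepsilon(F(x_1)-F_*)\qquad\text{for all }\ i\le\frac{c_0}{(\gamma\mu)^2}\Big(1+\frac\rho\mu\Big)\log\frac1\varepsilon.$$

*Proof.* Let $P$ be an $(m,\omega,q)$-chain on $\mathbb R^n$, to be chosen in step 3. Let $K=\lfloor\log_{16}(1/\varepsilon)\rfloor\ge1$.

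1. *Joining the scales.* For $y=(y^1,\dots,y^K)\in(\mathbb R^n)^K$, define
$$P_k=4^{-k}P(\bar z+4^ky^k),\qquad H_k=P_k^2+\sum_{i\le k}P_i^2,\qquad H=\max_{k\le K}H_k.$$
Then $H$ vanishes at the point $y_*$ with $y_*^k=-4^{-k}\bar z$. The $P_k$ involve disjoint variables, and their squares have coefficients at most 2. So (P1) shows that $H$ is $2\omega$-weakly convex and $\sqrt H$ is $3\sqrt2$-Lipschitz.

Let $g\in\partial H(y)$, and let $k_0$ be the least index with $H_{k_0}(y)=H(y)$. By Fact 2, $g^k\in2c_kP_k\,\partial P(\bar z+4^ky^k)$, where all $c_k\ge0$ and $c_k\ge1$ for $k\le k_0$. Hence (P2) gives
$$\langle g,y-y_*\rangle\ge0,\qquad\|g\|^2\ge\frac1{9m}\sum_{k\le k_0}P_k^2\ge\frac{H(y)}{18m}.\tag{11}$$

List the positions $(k-1)n+j$, with $k\le K$ and $j\in J$, as $p_1<\dots<p_N$, where $N=Kq$. Put $\eta=4^{-K}\delta$, and define the open sets
$$Y_i=\{y\in\mathbb R^{nK}:|y_l|<\eta\text{ for all }l\ge p_i\}.$$
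Let $\Pi_i$ set all coordinates after position $p_i$ to zero. If $y\in Y_i$ and $p_i=(k-1)n+j$, then (P3) gives
$$P_k^2\ge\tfrac14\,16^{-k}V^2>\tfrac2{15}\,16^{-k}V^2\ge2\sum_{k'>k}P_{k'}^2.$$
Thus $H_{k'}<H_k$ for all $k'>k$. Also $H(y)\ge2P_k^2\ge\varepsilon V^2/2$, whereas $H(0)\le2V^2/15$. Using (P3) once more, we conclude that
$$H(y)=H(\Pi_iy)>\varepsilon H(0)\qquad\text{for }y\in Y_i.\tag{12}$$

2. *Embedding.* Let $U\in\mathbb R^{d\times nK}$ have orthonormal columns $u_l$, and let $R=3\|y_*\|$. Define
$$W(x)=25\max\{\|x\|-R,0\}^2,\qquad\Phi(x)=\max\{H(U^\top x),\,W(x)\}.$$
Then $\Phi$ is $2\omega$-weakly convex, $\sqrt\Phi$ is 5-Lipschitz, and $\Phi$ attains its minimum 0 at $x_*=Uy_*$. If $\|x\|>9R$ and $\|y\|\le\|x\|$, then
$$\sqrt{H(y)}\le3\sqrt2\cdot\tfrac{28}{27}\|x\|<\tfrac{40}9\|x\|\le\sqrt{W(x)}.\tag{13}$$
We claim that
$$\|v\|^2\ge\frac{\Phi(x)}{450m}\qquad\text{for all }x\text{ and }v\in\partial\Phi(x).\tag{14}$$
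If only one term of the maximum is active, this follows from (11) or from $\|\nabla W\|^2=100W$. So suppose both are active and positive. Then $v=\theta Ug+(1-\theta)\nabla W(x)$ with $\theta\in[0,1]$ and $g\in\partial H(U^\top x)$.

Since $\|x\|>3\|x_*\|$, the cosine of the angle between $x$ and $x-x_*$ is at least $\frac12$. By (11), $\langle Ug,x-x_*\rangle\ge0$. Pairing $v$ with $x-x_*$ therefore gives $(1-\theta)\|\nabla W(x)\|\le2\|v\|$, and the triangle inequality gives $\theta\|g\|\le3\|v\|$. Hence $5\|v\|\ge\min\{\|g\|,\|\nabla W(x)\|\}$, which proves (14).

3. *Choice of parameters.* Let $\beta=1/(200\gamma^2\mu)$ and $F=\beta\Phi$. Let $m$ be the largest even integer not exceeding $\beta/(32400\mu)$. This quantity exceeds 15, so $m\ge\beta/(64800\mu)$.

By (14), $F$ satisfies (PL) with $\sigma=\beta/(900m)\ge36\mu$. Moreover, $\sqrt{2F}$ is Lipschitz with constant $M=\sqrt{50\beta}=1/(2\gamma\sqrt\mu)$.

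Put $\bar T=\rho m/(96\beta)$. Since $\rho\gamma<2$, we have $\bar T\le5\gamma\mu m\le m/4$. If $\bar T\ge2$, use the chain of Lemma 3, with $T$ the largest even integer not exceeding $\bar T$. Otherwise use the chain of Lemma 4. In both cases,
$$2\omega\beta\le\rho,\qquad q\ge m(1+\bar T)/12.$$
The first inequality shows that $h=F+\frac\rho2\|\cdot\|^2$ is convex. Since $(1+\gamma L)\sigma^{-1/2}+\gamma M\le\mu^{-1/2}$, Lemma 2 gives (RPL) with constant $\mu$.

The numbers $m$, $\bar T$ and $K$ are at least absolute positive multiples of $(\gamma\mu)^{-2}$, $\rho/\mu$ and $\log(1/\varepsilon)$, respectively. Hence $N=Kq$ is at least the bound in the statement, for a suitable $c_0$.

4. *Random rotation.* Draw $U$ uniformly and independently of the seed. Consider an auxiliary run $\tilde x_1,\dots,\tilde x_N$ of the method, in which the $i$th query is answered with $\Phi$ replaced by
$$\Phi_i(x)=\max\{H(\Pi_iU^\top x),\,W(x)\}.$$
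Then $\tilde x_i$ depends only on the seed and the columns $u_l$ with $l<p_i$. Given these, each $u_l$ with $l\ge p_i$ is uniform on the unit sphere of a subspace of dimension at least $d-nK$. By Markov's inequality,
$$\Pr\big(\|\tilde x_i\|\le9R,\ |\langle u_l,\tilde x_i\rangle|\ge\eta\big)\le\frac{81R^2}{\eta^2(d-nK)}.$$
There are at most $(nK)^2$ such pairs $(i,l)$, and $n,K,R,\eta$ do not depend on $d$. So for large $d$, with probability at least $0.99$, every $i\le N$ satisfies $\|\tilde x_i\|>9R$ or $U^\top\tilde x_i\in Y_i$.

On this event, (12) and (13) show that $\Phi_i=\Phi$ in a neighborhood of $\tilde x_i$, and that $\Phi(\tilde x_i)>\varepsilon H(0)=\varepsilon\Phi(0)$. By induction on $i$, the auxiliary run coincides with the true run. Averaging over $U$ yields a fixed $U$ for which the conclusion holds with probability at least $0.99$ over the seed. $\square$

Proposition 1 and Theorem 3 together prove (1).

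**Comparison.** The lower bound of [6] concerns smooth PL functions and gives $\kappa\log(1/\varepsilon)$ in our setting, while the results of [11] are confined to convex functions. Chains of nonsmooth blocks were used for weakly convex lower bounds by Li and Pan [9]. Their bound and that of [10] concern stationarity of Lipschitz functions. Theorem 3 needs instances that satisfy both (PL) and (UQG) at every point, with constants independent of $\varepsilon$. Lemma 3 and steps 1 and 2 above provide them.

## 5 Examples

### 5.1 Problems with an $\ell_1$ penalty

The three test problems of [1] are sparse robust regression, the LASSO and the elastic net. Each has the form $F=g+\nu\|\cdot\|_1$, with $\nu>0$ and $g$ nonnegative and $L$-smooth. The tension between $\ell_1$ penalties and (UQG) was noted in [11]. Theorem 2 turns it into a criterion for RPL.

**Proposition 2.** *Such a function satisfies (RPL) if and only if it satisfies (PL) and no minimizer has a zero coordinate.*

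*Proof.* By Theorem 2, it suffices to decide when (UQG) holds. If a minimizer $x_*$ has $x_{*,i}=0$, then for $t>0$,
$$F(x_*+te_i)+F(x_*-te_i)-2F_*\ge2\nu t-Lt^2.$$
This violates (UQG) as $t\downarrow0$.

Otherwise, since $X_*$ is compact, all coordinates of all minimizers have modulus at least some $\zeta>0$. For $x_*\in X_*$ we then have $\nabla g(x_*)=-\nu\,\mathrm{sign}(x_*)$ and
$$|x_i|-\mathrm{sign}(x_{*,i})x_i\le\frac{(x_i-x_{*,i})^2}{2\zeta}.$$
Together with the smoothness of $g$, this gives (UQG) with $Q=L+\nu/\zeta$. $\square$

In particular, the elastic net satisfies RPL exactly when its solution has no zero entry. The inference from strong convexity to RPL in Sect. 5.2 of the arXiv version of [1] therefore needs this extra hypothesis.

### 5.2 A nonconvex problem satisfying the RPL inequality

Let $Ax=b$ be a consistent system with $0\ne A\in\mathbb R^{n\times d}$, let $\nu>0$, and consider
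$$F(x)=\sum_{k=1}^n\log\big(1+(Ax-b)_k^2\big)+\nu\|Ax-b\|_1^2.$$
This function is nonconvex for small $\nu$, and it is nonsmooth in general. It satisfies $F(x)\le(1+\nu n)\|A\|^2d(x,X_*)^2$, which is (UQG).

Let $x_*$ be the solution nearest to $x$, and let $s_A$ be the least positive singular value of $A$. Every $v\in\partial F(x)$ satisfies
$$\langle v,x-x_*\rangle\ge2\nu\|Ax-b\|_1^2\ge2\nu s_A^2\|x-x_*\|^2.$$
Hence $\|v\|\ge2\nu s_A^2\,d(x,X_*)$, and (PL) follows from (UQG). By Theorem 2, (RPL) holds and Algorithm 1 converges linearly for small constant step sizes.

## 6 Conclusion

Although the RPL inequality is defined through the proximal map, it characterizes linear convergence of the subgradient method, which never evaluates that map. With a constant step size, this method is optimal among randomized prox-free methods up to an absolute factor. For $\gamma=1/L$, dropping the proximal map raises the dependence on the condition number from $\kappa$ to $\kappa^3$ for nonconvex problems, and from $\sqrt\kappa$ to $\kappa^2$ for convex ones.

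We have not optimized the absolute constants, and the lower bound requires high dimension. The exact worst-case rate of Algorithm 1 and the complexity in fixed dimension are not determined here.
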